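# The Cross-Validated Weight in Kernel Regression Averaging: A Corrected Rate with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu (2011) combines the local constant and local linear estimators with a weight chosen by two-step cross-validation. His main theorem places this weight within $O_p(n^{-3/10})$ of its optimal benchmark. We show that this rate is false. Under Liu's smoothness and fourth-moment assumptions, provided the benchmark is well defined and the optimal bandwidths lie inside the search range, we prove the rate $O_p(n^{-1/10})$. We also prove that it cannot be improved whenever the two optimal bandwidths differ. The proof rests on two elementary lemmas. It uses no U-statistic decomposition, and it derives the rates of the cross-validated bandwidths instead of citing them.

Keywords: Model averaging, Cross-validation, Kernel regression, Rate of convergence.
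JEL Classification: C13, C14.

## 1 Introduction

Cross-validated bandwidths approach their targets slowly. Härdle and Marron (1985) prove that cross-validation is asymptotically optimal in kernel regression. Härdle, Hall, and Marron (1988) show that the selected bandwidth has a relative error of order $n^{-1/10}$, and hence an absolute error of order $n^{-3/10}$. Xia and Li (2002) and Li and Racine (2004) treat local polynomial and local linear fitting. Barreiro-Ures, Cao, and Francisco-Fernández (2021) study a modified local constant criterion from which the random denominator has been removed.

Cross-validation can also choose weights for competing estimators. Hansen and Racine (2012) prove asymptotic optimality of such weights for linear estimators, and Zhu, Zhang, Wan, and Zou (2023) do so for local constant estimators with different bandwidths. The closest work is Liu (2011), who averages a local constant and a local linear estimator after cross-validating each bandwidth. His main result, Theorem 3, states that the cross-validated weight converges at the rate $n^{-3/10}$. His argument uses nine lemmas on U-statistics of orders two and three, and takes the bandwidth rates from the literature. We know of no other proof of a rate for this weight. All our references are to the August 2011 draft; we have not seen the later journal version.

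That theorem cannot be proved as printed, because its exponent is wrong. This paper gives a short proof of the corrected statement, with rate $n^{-1/10}$, under Liu's assumptions and the well-posedness conditions implicit in his argument. It also shows that no faster rate holds in any such model whose two optimal bandwidths differ.

The simplification comes from treating the criterion as one smooth function of the weight and the two bandwidths. Given the regressors, its noise is a linear form plus a quadratic form in the errors, and its derivatives have the same structure. One variance calculation therefore controls the criterion and its derivatives uniformly. Summing the resulting bound over dyadic scales gives consistency. Using it at the scale $n^{-1/5}$ gives the rates of both bandwidths and of the weight.

The individual devices are known. The conditional analysis of linear smoothers follows Li (1987) and Andrews (1991). Equivalent kernels are described by Fan and Gijbels (1996). Linearizing the first-order condition is the method of Härdle, Hall, and Marron (1988). Bounding a supremum by integrals of derivatives is Sobolev's inequality, and the lower bound ends with an argument of Paley–Zygmund type.

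Section 2 defines the estimator, and Section 3 gives the assumptions and the benchmark. Section 4 states the results and locates the error in the original argument. Section 5 gives an explicit counterexample, and Section 6 concludes. The proofs are in the appendix.

## 2 Model and Estimation

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed pairs of real random variables with

$$y_i=m(x_i)+e_i,\qquad \mathrm E(e_i\mid x_i)=0,\qquad \mathrm E(e_i^2\mid x_i)=\sigma^2(x_i).$$

The regressor has a density $f$ with compact support $\mathcal X$. For a kernel $k$, write $K_s(u)=k(u/s)/s$ and $\kappa_2=\int u^2k(u)\,du$.

The leave-one-out local linear fit $\hat m_{ll,-i}$ at $x_i$ is the intercept $\alpha_0$ obtained by minimizing

$$\sum_{j\ne i}\{y_j-\alpha_0-\alpha_1(x_j-x_i)\}^2K_{h_{ll}}(x_j-x_i).$$

The local constant fit $\hat m_{lc,-i}$ imposes $\alpha_1=0$ and uses the bandwidth $h_{lc}$. For $\lambda\in\mathbb R$, the averaged fit is

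$$\hat m_{lw,-i}=\lambda\hat m_{ll,-i}+(1-\lambda)\hat m_{lc,-i}.$$

A fit that is undefined for lack of nearby observations may be given any value.

## 3 Asymptotic Properties

**Assumption 1.** The functions $f$ and $\sigma^2$ are bounded, and $\mathrm Ee_i^4<\infty$. On the interior of $\mathcal X$, we have $f>0$, $m\in C^3$, $f\in C^2$, and $\sigma^2\in C^1$.

**Assumption 2.** The kernel $k\in C^6(\mathbb R)$ is an even, compactly supported probability density.

**Assumption 3.** The function $w\ge0$ is bounded and vanishes outside a compact subset $\mathcal W$ of the interior of $\mathcal X$.

These conditions follow from Assumptions 1–7 of Liu (2011).

To define the benchmark, put $\varphi_1=m''/2$, $\varphi_2=m''/2+m'f'/f$, and $V=\int\sigma^2w/f$. For $\theta=(\lambda,s,t)$, let

$$L_\theta=\lambda K_s+(1-\lambda)K_t,\qquad \beta_\theta=\kappa_2\{\lambda s^2\varphi_1+(1-\lambda)t^2\varphi_2\}.$$

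At bandwidths $(h_{ll},h_{lc})=(sh,th)$, Liu's leading term for the weighted integrated mean squared error is

$$CV_0(\lambda,sh,th)=h^4\int\beta_\theta^2w+\frac{V}{nh}\int L_\theta^2. \tag{3.1}$$

Expanding the squares gives his expression $\lambda^2\zeta_1+(1-\lambda)^2\zeta_2+2\lambda(1-\lambda)\zeta_{12}$. We use (3.1) only as a definition.

When $h=n^{-1/5}$, (3.1) equals $n^{-4/5}F(\theta)$, where

$$F(\theta)=\int\beta_\theta^2w+V\int L_\theta^2.$$

At $\lambda=1$ and $\lambda=0$, this reduces to $F_1(s)$ and $F_2(t)$, with

$$F_j(s)=B_js^4+\frac Vs\int k^2,\qquad B_j=\kappa_2^2\int\varphi_j^2w.$$

The minimizer of $F_j$ is $c_j=\{V\int k^2/(4B_j)\}^{1/5}$. The optimal bandwidths are thus $h^o_{ll}=c_1n^{-1/5}$ and $h^o_{lc}=c_2n^{-1/5}$. The optimal weight $\lambda^o$ minimizes the quadratic $F(\cdot,c_1,c_2)$, whose leading coefficient is

$$\Delta=\kappa_2^2\int(c_1^2\varphi_1-c_2^2\varphi_2)^2w+V\int(K_{c_1}-K_{c_2})^2.$$

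## 4 Cross-Validation

As in Liu's proof, take the trimming function to be $M=w/f$, and set

$$CV(\lambda,h_{ll},h_{lc})=\frac1n\sum_i(y_i-\hat m_{lw,-i})^2M(x_i).$$

The search range is $\mathcal H_n=[\tau_n/n,\eta_n)$, where $\tau_n\to\infty$ and $\eta_n\to0$, both arbitrarily slowly. In the first step, $\hat h_{ll}$ minimizes the criterion with $\lambda=1$ over $\mathcal H_n$, and $\hat h_{lc}$ does the same with $\lambda=0$. In the second step, $\hat\lambda$ minimizes $CV(\cdot,\hat h_{ll},\hat h_{lc})$ over $\mathbb R$.

**Assumption 4.** The constants $V,B_1,B_2,\Delta$ are positive, and for $j=1,2$,
$$\limsup n^{-4/5}\tau_n<c_j<\liminf n^{1/5}\eta_n.$$

Liu leaves this assumption implicit. Its first part says that the benchmark exists. Under a uniform design, for example, $\Delta=0$ and his formula for $\lambda^o$ reads $0/0$. Its second part says that the optimal bandwidths are inside the search range.

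**Theorem 1.** *Under Assumptions 1–4, the three minimizers exist with probability tending to one, and any choice of them satisfies*

$$\hat h_{ll}-h^o_{ll}=O_p(n^{-3/10}),\qquad \hat h_{lc}-h^o_{lc}=O_p(n^{-3/10}),\qquad \hat\lambda-\lambda^o=O_p(n^{-1/10}).$$

Restricting the weight to $[0,1]$ projects both $\hat\lambda$ and $\lambda^o$ onto that interval, so the same upper bound holds for restricted weights.

**Theorem 2.** *Under Assumptions 1–4, if $c_1\ne c_2$, then there is a $d>0$ such that*

$$\liminf_{n\to\infty}\mathrm P\big(|\hat\lambda-\lambda^o|>d\,n^{-1/10}\big)>0.$$

*In particular, $\hat\lambda-\lambda^o$ is not $O_p(n^{-3/10})$.*

The printed exponent results from two scaling errors at the end of Liu's proof. First, an error of order $n^{-9/10}$ in the criterion is passed to its minimizer without being divided by the curvature, which is of order $n^{-4/5}$. Second, the absolute bandwidth error $n^{-3/10}$ is passed to the optimal weight, although that weight is a function of $n^{1/5}h_{ll}$ and $n^{1/5}h_{lc}$. Correctly scaled, each step gives $n^{-1/10}$.

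## 5 An Example

Let $f(x)=2x/15$ on $[1,4]$, let $m(x)=x^2$, and let the errors be standard normal and independent of the regressors. Take $w=\mathbf 1_{[2,3]}$, $k(u)\propto\exp\{-1/(1-u^2)\}$ on $(-1,1)$, $\tau_n=n^{1/2}$, and $\eta_n=n^{-1/10}$.

All of Liu's assumptions hold. Here $\varphi_1=1$ and $\varphi_2=3$, so $c_1/c_2=9^{1/5}$ and Assumption 4 holds as well. By Theorem 2, this model contradicts Theorem 3 of Liu (2011).

## 6 Conclusion

Under Assumptions 1–4, the two-step weight converges at the rate $n^{-1/10}$, which is the relative rate of the bandwidths. This rate is exact when the optimal bandwidths differ. When they coincide, the upper bound still holds, but we do not determine the exact rate.

## Appendix

We first fix notation. Appendix A deduces the theorems from two lemmas. Appendix B proves the lemmas and can be read first.

Choose $A\ge2$ so large that $\theta^o=(\lambda^o,c_1,c_2)$ is interior to $\Theta=[-A,A]\times[1/A,A]^2$. Let $r$ be the right endpoint of the support of $k$, and put $R=Ar$. Bandwidths are written $(sh,th)$, where $h$ is a nonrandom scale for which

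$$\rho=h^4+(nh)^{-1}$$

is below a small constant. Note that $1/n\le h\rho$. Constants $C$ are nonrandom and do not depend on $n,h,i,\theta$. Write $f_i,M_i,\sigma_i^2$ for the values at $x_i$. Given $X=(x_1,\dots,x_n)$, the errors are independent and centered.

*Bounds that include derivatives.* The symbol $\partial$ stands for any partial derivative in $\theta$ of order $0$ to $5$. We write $Z=\mathcal O(z)$ if $|\partial Z|\le Cz$ on $\Theta$ for all these derivatives. By the product and quotient rules, such bounds can be added and multiplied, and $1/Z=\mathcal O(1)$ if $Z=\mathcal O(1)$ and $Z\ge1/C$. Let $\|Z\|$ be the largest absolute value on $\Theta$ of the derivatives of $Z$ of order $0$ to $2$.

*The local design.* For $x_i\in\mathcal W$, let $\nu_i$ put mass $1/(nhf_i)$ at each point $u_{ij}=(x_j-x_i)/h$, $j\ne i$. Define

$$\pi_i(u)=1+hu\frac{f'(x_i)}{f_i},\qquad G_i(u)=\nu_i([-3R,u])-\int_{-3R}^u\pi_i,\qquad \delta_i=\int_{-3R}^{3R}|G_i|.$$

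For $x_i\notin\mathcal W$, put $\delta_i=0$; such indices have $M_i=0$. Call $i$ *regular* if $x_i\in\mathcal W$ and $\delta_i\le\varepsilon$, and *irregular* if $\delta_i>\varepsilon$. The constant $\varepsilon>0$ is chosen in Lemma 1.

*The smoother matrix.* For regular $i$, write $\hat m_{lw,-i}=\sum_jS_{ij}y_j$, where $S_{ii}=0$. Set all other rows of $S$ to zero. With $\mathbf M=\operatorname{diag}(M_i)$, define

$$b_i=\sum_jS_{ij}\{m(x_j)-m(x_i)\},\qquad v_i=\sum_jS_{ij}^2\sigma_j^2,\qquad \tilde\sigma^2=\frac1n\sum_iM_ie_i^2,$$

$$a=2(S-I)^\top\mathbf Mb,\qquad Q=S^\top\mathbf MS-\mathbf MS-S^\top\mathbf M,\qquad N=\frac1n\Big(a^\top e+\sum_{j\ne l}Q_{jl}e_je_l\Big).$$

## A Proofs of Theorems

**Proof of Theorem 1.** Lemma 2 shows that, on $\Theta$,

$$CV(\lambda,sh,th)-\tilde\sigma^2\ \ge\ CV_0(\lambda,sh,th)+N(\theta)+Y(\theta)-\Omega, \tag{A.1}$$

where $\Omega\ge0$ and

$$\mathrm E\|N\|\le C\rho h^{1/2},\qquad \mathrm E\|Y\|\le C\rho(h+\rho^{1/2}),\qquad \mathrm E\Omega\le C\rho^2. \tag{A.2}$$

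It also shows that, outside an event of probability at most $Cn\rho^2$, (A.1) is an equality with $\Omega=0$.

*Consistency.* Cover $\mathcal H_n$ by the intervals $[h,2h]$ with $h=2^\ell\tau_n/n<\eta_n$, $\ell=0,1,\dots$. Summing (A.2) over these scales gives two geometric series:

$$\mathrm E\sum_h\frac{\|N\|+\|Y\|+\Omega}{\rho}\le C\sum_h\{h^{1/2}+(nh)^{-1/2}\}\le C(\eta_n^{1/2}+\tau_n^{-1/2})\to0.$$

For $\lambda=1$, we have $CV_0\ge\rho/C$ on each interval. Hence (A.1) gives

$$n^{4/5}\{CV(1,sn^{-1/5},\cdot)-\tilde\sigma^2\}\ge\{1-o_p(1)\}F_1(s), \tag{A.3}$$

uniformly over $sn^{-1/5}\in\mathcal H_n$.

From now on take $h=n^{-1/5}$, so that $\rho=2n^{-4/5}$ and $n\rho^2\to0$. Put $Z_n=n^{4/5}(N+Y)$. Then $\|Z_n\|=O_p(n^{-1/10})$, and with probability tending to one,

$$n^{4/5}\{CV(\lambda,sh,th)-\tilde\sigma^2\}=F(\theta)+Z_n(\theta)\quad\text{on }\Theta. \tag{A.4}$$

Let $\mathcal I$ be a small closed interval centered at $c_1$. By Assumption 4, $h\mathcal I\subset\mathcal H_n$ for large $n$, and $\inf_{s\notin\mathcal I}F_1(s)>F_1(c_1)$. By (A.3) and (A.4), with probability tending to one the local linear criterion is continuous on $\mathcal I$ and is smaller at $c_1$ than anywhere outside $\mathcal I$. Thus minimizers exist, and $\hat s=\hat h_{ll}/h\to_pc_1$. The same argument with $\lambda=0$ gives $\hat t=\hat h_{lc}/h\to_pc_2$.

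*Rates.* The first-order conditions for (A.4) and the mean value theorem give

$$\begin{aligned}\{F_1''(c_1)+o_p(1)\}(\hat s-c_1)&=-\partial_sZ_n(1,c_1,c_2),\\ \{F_2''(c_2)+o_p(1)\}(\hat t-c_2)&=-\partial_tZ_n(0,c_1,c_2).\end{aligned} \tag{A.5}$$

Since $F_j''>0$, both $\hat s-c_1$ and $\hat t-c_2$ are $O_p(n^{-1/10})$. This proves the bandwidth rates.

At $(\hat s,\hat t)$, the left side of (A.4) is a quadratic in $\lambda\in\mathbb R$ with leading coefficient $\Delta+o_p(1)$. Its minimizer therefore satisfies

$$\hat\lambda-\lambda^o=-\frac{\partial_\lambda(F+Z_n)(\lambda^o,\hat s,\hat t)}{2\Delta+o_p(1)}. \tag{A.6}$$

Since $\partial_\lambda F(\theta^o)=0$, the numerator is $O_p(n^{-1/10})$. ■

**Proof of Theorem 2.** Keep $h=n^{-1/5}$. Put $p=\partial_s\partial_\lambda F(\theta^o)/F_1''(c_1)$ and $q=\partial_t\partial_\lambda F(\theta^o)/F_2''(c_2)$, and define the linear functional

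$$\mathcal DZ=\partial_\lambda Z(\theta^o)-p\,\partial_sZ(1,c_1,c_2)-q\,\partial_tZ(0,c_1,c_2).$$

Expand the numerator of (A.6) at $\theta^o$ and insert (A.5). Since $n^{9/10}\|Y\|=o_p(1)$, we obtain

$$n^{1/10}(\hat\lambda-\lambda^o)=-\frac{T_n}{2\Delta}+o_p(1),\qquad T_n=n^{9/10}\mathcal DN. \tag{A.7}$$

Lemma 2 gives $\mathrm ET_n^2\le C$. We show that $T_n$ stays correlated with

$$U_n=\frac1{n\sqrt h}\sum_{j\ne l}\Gamma_{jl}e_je_l,\qquad \Gamma_{jl}=\Gamma\Big(\frac{x_j-x_l}h\Big),\qquad \Gamma=\mathcal D(L_\theta*L_\theta-2L_\theta).$$

Here $*$ denotes convolution. The function $\Gamma$ is even, compactly supported, and $C^1$, and it does not depend on $n$ or $\theta$.

*Step 1: $\Gamma\not\equiv0$.* This step holds for any real $p,q,\lambda^o$, so by symmetry we may assume $c_1>c_2$. Because $k\ge0$, the support of $K_s*K_t$ has right endpoint exactly $(s+t)r$. Let $J=K_{c_1}*K_{c_1}$. For $u>(c_1+c_2)r$, only the terms involving $J$ survive:

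$$\Gamma(u)=2\lambda^oJ(u)+\frac p{c_1}\{J(u)+uJ'(u)\}.$$

Suppose that $\Gamma\equiv0$. If $p\ne0$, then $J$ solves a homogeneous linear differential equation on this half-line and vanishes for large $u$. It must then vanish on the whole half-line, which is impossible because its support reaches $2c_1r$. Hence $p=0$, and the same display forces $\lambda^o=0$.

It follows that $\Gamma=2K_{c_1}*K_{c_2}$ for $u>\max(c_1,2c_2)r$. This contradicts $\Gamma\equiv0$, because $c_1+c_2>\max(c_1,2c_2)$.

*Step 2: the covariance.* By conditional independence,

$$\mathrm E(T_nU_n\mid X)=\frac2n\,\mathcal D\sum_{j\ne l}Q_{jl}\Gamma_{jl}\sigma_j^2\sigma_l^2.$$

Including the terms $j=l$ changes this by $O(1/(nh))$, by Lemma 2. The full sum equals

$$\sum_iM_i\Big\{\sum_{j,l}S_{ij}S_{il}\Gamma_{jl}\sigma_j^2\sigma_l^2-2\sum_jS_{ij}\Gamma_{ij}\sigma_i^2\sigma_j^2\Big\}.$$

For regular $i$, Lemma 1(b) and the smoothness of $\sigma^2$ show that the expression in braces is

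$$\sigma_i^4\Big\{\iint L_\theta(u)L_\theta(z)\Gamma(u-z)\,d\nu_i(u)\,d\nu_i(z)-2\int L_\theta\Gamma\,d\nu_i\Big\}+\mathcal O(h+\delta_i).$$

Applying (B.1) in each variable turns this into

$$\sigma_i^4\int(L_\theta*L_\theta-2L_\theta)\Gamma+\mathcal O(h+\delta_i).$$

The last formula also holds for irregular $i$, where the expression is zero and $\delta_i>\varepsilon$. Now apply $\mathcal D$ and take expectations. Since $\mathrm E\delta_i\to0$ and $V>0$,

$$\mathrm E(T_nU_n)\to2\int\sigma^4w\int\Gamma^2>0.$$

*Step 3: $\mathrm EU_n^4\le C$.* In each term of the expanded fourth power, an index occurs at most four times. The term has mean zero if some index occurs exactly once. There are $O(n^3)$ terms with at most three distinct indices, and each has bounded expectation.

In each remaining term, four indices occur twice each, so the product of the errors has bounded conditional mean. The four pairs form a graph on these indices with at most two components. Since $f$ is bounded, the product of the factors $\Gamma_{jl}$ is nonzero with probability $O(h^2)$. Hence

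$$\mathrm EU_n^4\le C\,\frac{n^3+n^4h^2}{n^4h^2}\le C.$$

Finally, for any $z>0$, Hölder's inequality gives

$$\mathrm E(T_nU_n)\le z\,\mathrm E|U_n|+(\mathrm ET_n^2)^{1/2}(\mathrm EU_n^4)^{1/4}\,\mathrm P(|T_n|>z)^{1/4}\le C\{z+\mathrm P(|T_n|>z)^{1/4}\}.$$

By Step 2, $\liminf\mathrm P(|T_n|>z)>0$ for small $z$. The theorem follows from (A.7), with $d=z/(4\Delta)$. ■

## B Lemmas

**Lemma 1.** *Let Assumptions 1–3 hold.*

*(a) We have $\mathrm E(\delta_i^4\mid x_i)\le C\rho^2$. If $x_i\in\mathcal W$ and $g\in C^1(\mathbb R)$ vanishes outside $[-3R,3R]$, then*

$$\Big|\int g\,d\nu_i-\int g\pi_i\Big|\le\delta_i\sup|g'|. \tag{B.1}$$

*(b) If $\varepsilon$ is small enough, then every regular $i$ satisfies $\nu_i([-2R,2R])\le C$, and its fits are defined throughout $\Theta$. For $j\ne i$, we have $S_{ij}=\hat L_i(u_{ij})/(nhf_i)$, where $\hat L_i$ vanishes outside $[-R,R]$ and $\hat L_i=L_\theta+\mathcal O(h+\delta_i)$ uniformly in $u$. Moreover,*

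$$b_i=h^2\beta_\theta(x_i)+\mathcal O(h^3+h\delta_i),\qquad v_i=\frac1{nh}\Big\{\frac{\sigma_i^2}{f_i}\int L_\theta^2+\mathcal O(h+\delta_i)\Big\}. \tag{B.2}$$

**Proof.** Since $h$ is small, all Taylor expansions below take place in a fixed compact subset of the interior of $\mathcal X$.

(a) Fix $|u|\le3R$. Given $x_i\in\mathcal W$, the count $nhf_i\,\nu_i([-3R,u])$ is binomial with mean at most $Cnh$. Its fourth central moment is therefore at most $C(nh)^2$. Taylor's formula for $f$ gives $|\mathrm E(G_i(u)\mid x_i)|\le C(h^2+1/n)$. Thus $\mathrm E(G_i(u)^4\mid x_i)\le C\rho^2$, and Jensen's inequality gives the bound on $\delta_i$. Integration by parts shows that the difference in (B.1) equals $-\int g'G_i$.

(b) The mass bound follows from (B.1) with a fixed smooth $g\ge\mathbf 1_{[-2R,2R]}$. Put $\mu_\ell(s)=\int u^\ell K_s\,d\nu_i$. Applying (B.1) to $u^\ell K_s(u)$ and its first five derivatives in $s$ gives

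$$\mu_0=1+\mathcal O(\delta_i),\qquad \mu_1=h\kappa_2s^2\frac{f'(x_i)}{f_i}+\mathcal O(\delta_i),\qquad \mu_2=\kappa_2s^2+\mathcal O(\delta_i).$$

For small $\varepsilon$ and $h$, both $\mu_0$ and $\mu_0\mu_2-\mu_1^2$ are therefore bounded away from zero. Solving the two least squares problems yields

$$\hat L_i(u)=\lambda K_s(u)\frac{\mu_2(s)-u\mu_1(s)}{\mu_0(s)\mu_2(s)-\mu_1(s)^2}+(1-\lambda)\frac{K_t(u)}{\mu_0(t)}=L_\theta(u)+\mathcal O(h+\delta_i).$$

In particular, $\int\hat L_i\,d\nu_i=1$, and

$$\int u\hat L_i\,d\nu_i=(1-\lambda)\frac{\mu_1(t)}{\mu_0(t)}=(1-\lambda)h\kappa_2t^2\frac{f'(x_i)}{f_i}+\mathcal O(\delta_i),$$

$$\int u^2\hat L_i\,d\nu_i=\kappa_2\{\lambda s^2+(1-\lambda)t^2\}+\mathcal O(h+\delta_i).$$

Expanding $m$ to second order in $b_i=\int\{m(x_i+hu)-m(x_i)\}\hat L_i\,d\nu_i$ gives the first part of (B.2). For the second part,

$$nhf_iv_i=\int\sigma^2(x_i+hu)\hat L_i^2\,d\nu_i=\sigma_i^2\int L_\theta^2\,d\nu_i+\mathcal O(h+\delta_i),$$

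and (B.1) applies to $L_\theta^2$ and its derivatives in $\theta$. ■

**Lemma 2.** *Under Assumptions 1–3, there are a random function $Y$ and a random variable $\Omega\ge0$ for which (A.1) and (A.2) hold. Outside an event of probability at most $Cn\rho^2$, (A.1) is an equality on $\Theta$ and $\Omega=0$. In addition, $Q_{jl}=\mathcal O(1/(nh))$, and $\mathrm E(\partial N)^2\le Ch\rho^2$ at every $\theta\in\Theta$.*

**Proof.** *The decomposition.* The quantity $e_i-b_i-(Se)_i$ equals the leave-one-out residual when $i$ is regular, and equals $e_i$ otherwise. Put $\Omega=n^{-1}\sum_iM_ie_i^2\mathbf 1\{\delta_i>\varepsilon\}$. Dropping the nonnegative irregular terms from the criterion gives

$$CV\ge\frac1n\sum_iM_i\{e_i-b_i-(Se)_i\}^2-\Omega.$$

If no index is irregular, this is an equality and $\Omega=0$. By Lemma 1(a), $\mathrm P(\delta_i>\varepsilon\mid x_i)\le C\rho^2$. Hence $\mathrm E\Omega\le C\rho^2$, and an irregular index exists with probability at most $Cn\rho^2$.

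Since $S_{ii}=0$, we have $\sum_jQ_{jj}\sigma_j^2=\sum_iM_iv_i$. Expanding the square therefore gives (A.1) with

$$Y=\frac1n\sum_iM_i(b_i^2+v_i)-CV_0+\frac1n\sum_jQ_{jj}(e_j^2-\sigma_j^2).$$

*The term $N$.* By Lemma 1(b), $|\partial S_{ij}|\le C/(nh)$. This entry vanishes unless $i$ is regular and $|x_i-x_j|\le Rh$. The mass bound thus allows at most $Cnh$ nonzero entries in each row. It does the same for each column, since the regressors of all rows contributing to a column lie within $2Rh$ of any one of them.

So $\partial S$ has entries bounded by $C/(nh)$, and its absolute row and column sums are bounded by $C$. Taken together, these properties are preserved by transposition, by multiplication by $\mathbf M$, and by matrix sums and products. They therefore hold for $\partial Q$, and

$$\sum_{j,l}(\partial Q_{jl})^2\le C/h.$$

Bounded row and column sums also bound the operator norm. Since $b_i=\mathcal O(h^2+h\delta_i)$, it follows that $\mathrm E\sum_j(\partial a_j)^2\le Cn\rho$. Conditional independence of the errors now gives

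$$\mathrm E(\partial N)^2\le\frac C{n^2}\Big(n\rho+\frac1h\Big)\le Ch\rho^2. \tag{B.3}$$

*The term $Y$.* Put

$$\xi_i=M_i\Big\{h^4\beta_\theta(x_i)^2+\frac{\sigma_i^2}{nhf_i}\int L_\theta^2\Big\}.$$

These variables are independent, have mean $CV_0$, and are $\mathcal O(\rho)$. By (B.2) and the inequality $h^3\delta_i\le h(h^4+\delta_i^2)$,

$$M_i(b_i^2+v_i)-\xi_i=\mathcal O(h\rho+h\delta_i^2+\rho\delta_i).$$

This also holds for irregular $i$, where $b_i=v_i=0$ and $\delta_i>\varepsilon$. By Lemma 1(a), the bound on the right has expectation at most $C\rho(h+\rho^{1/2})$.

The remaining parts of $\partial Y$ are

$$\frac1n\sum_i\partial(\xi_i-\mathrm E\xi_i)\qquad\text{and}\qquad\frac1n\sum_j(\partial Q_{jj})(e_j^2-\sigma_j^2).$$

Each is an average of centered, uncorrelated terms with second moments at most $C\rho^2$. For the second average, this uses $\mathrm Ee_j^4<\infty$. Each therefore has mean absolute value at most $C\rho n^{-1/2}\le C\rho^{3/2}$. Altogether,

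$$\mathrm E|\partial Y|\le C\rho(h+\rho^{1/2}). \tag{B.4}$$

*Uniformity.* On an interval of length $\ell$, every $C^1$ function satisfies $\sup|g|\le\ell^{-1}\int|g|+\int|g'|$. Applying this once in each coordinate of $\Theta$ gives

$$\|Z\|\le C\sum_\partial\int_\Theta|\partial Z|,$$

where the sum runs over derivatives of order at most five. Take $Z=N$ and $Z=Y$, take expectations, and use (B.3) and (B.4). This proves (A.2). ■

## References

Andrews, D. W. K. (1991): "Asymptotic Optimality of Generalized $C_L$, Cross-Validation, and Generalized Cross-Validation in Regression with Heteroskedastic Errors," *Journal of Econometrics*, 47, 359–377.

Barreiro-Ures, D., R. Cao, and M. Francisco-Fernández (2021): "Bagging Cross-Validated Bandwidth Selection in Nonparametric Regression Estimation with Applications to Large-Sized Samples," arXiv:2105.04134.

Fan, J., and I. Gijbels (1996): *Local Polynomial Modelling and Its Applications*. Chapman & Hall.

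Hansen, B. E., and J. S. Racine (2012): "Jackknife Model Averaging," *Journal of Econometrics*, 167, 38–46.

Härdle, W., P. Hall, and J. S. Marron (1988): "How Far Are Automatically Chosen Regression Smoothing Parameters From Their Optimum?," *Journal of the American Statistical Association*, 83, 86–95.

Härdle, W., and J. S. Marron (1985): "Optimal Bandwidth Selection in Nonparametric Regression Function Estimation," *The Annals of Statistics*, 13, 1465–1481.

Li, K.-C. (1987): "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *The Annals of Statistics*, 15, 958–975.

Li, Q., and J. Racine (2004): "Cross-Validated Local Linear Nonparametric Regression," *Statistica Sinica*, 14, 485–512.

Liu, C.-A. (2011): "Averaging Estimators for Kernel Regressions," working paper, University of Wisconsin–Madison, August draft.

Xia, Y., and W. K. Li (2002): "Asymptotic Behavior of Bandwidth Selected by the Cross-Validation Method for Local Polynomial Fitting," *Journal of Multivariate Analysis*, 83, 265–287.

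Zhu, R., X. Zhang, A. T. K. Wan, and G. Zou (2023): "Kernel Averaging Estimators," *Journal of Business & Economic Statistics*, 41, 157–169.
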